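# Asymptotically optimal joint quantization of nearly deterministic finite neural codes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A neural codebook can be sought by clustering stimuli and responses simultaneously, so that the class of either one nearly determines the class of the other. For blocks of independent trials, the optimal tradeoff is an open problem of network information theory. We determine it asymptotically in the nearly deterministic regime, for finite alphabets and any fixed number of spaces. Suppose that soft clusterings of blocks of any length leave an ambiguity $A$ per trial between the classes. We prove that, as $A\to0$, time sharing among hard clusterings of single trials leaves ambiguity at most $(1+o(1))A$ and loses only $o(1)$ information per trial. The estimate is uniform over all distributions on alphabets of bounded size. For a fixed code contaminated with probability $\epsilon$, and information below the entropy of its modes, a finite cut problem gives the exact coefficient of $\epsilon\log(1/\epsilon)$ in the least ambiguity. The standard outer bound can miss this coefficient. If the noise introduces no new symbols, we also find the term of order $\epsilon$ in the corresponding annealing problem. Wherever the limiting annealing problem has a unique solution, all nearly optimal quantizations asymptotically resolve the same groups of modes in every space.**

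***Index Terms*—Annealing, clustering, common information, information distortion, joint quantization, neural coding**

## I. Introduction

Sensory responses vary from trial to trial, yet animals recognize objects reliably. The Information Distortion approach [1], [2] reconciles these facts by modeling a neural code as a noisy channel which becomes almost deterministic once stimuli and responses are grouped into classes. This raises two questions. How close to deterministic can such a codebook be? Can one do better by assigning classes to long sequences of trials, as in channel coding?

When only one space is clustered, the relevant optimization is the Information Bottleneck [3], and the problem for long blocks reduces to a problem for one trial [4]. A codebook, however, has classes on both sides. Clustering both is known as joint quantization, co-clustering or the symmetric Information Bottleneck, and clustering several spaces is known as multi-quantization [1], [5], [6]. Parker, Dimitrov and Gedeon [1] analyzed the symmetry breaking bifurcations of the one-sided problem. They asked when, and why, one space is refined ahead of the other in joint quantization, and they left the transitions of multi-quantization open.

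No general reduction to one trial is known for these problems. Joint quantization of blocks is equivalent to testing against independence with two compressed sources [7], and to pattern recognition from compressed data [8]. Pichler, Piantanida and Matz [9] proved these equivalences and studied the inner and outer bounds. They obtain an exact answer when the required information is at most the common information of Gács and Körner [10], [11], that is, when a perfectly deterministic codebook suffices. Arbitrarily weak noise can destroy all common information. Approximate common parts of a single trial are studied in [12], and the two-sided problem for a single trial in [13]. For the binary symmetric code, Girish, Cung and Telatar [14] showed that keeping a fraction of the trials is the best linear scheme, and that nonlinear schemes do strictly better.

This contribution treats the regime which motivates the model, where the codebook is nearly but not exactly deterministic. We show that on bounded alphabets, long blocks and soft assignments then give no advantage at leading order. The result is a stability theorem for the Gács–Körner theorem with the best possible leading constant. It needs no assumption on the form of the noise.

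Several ingredients come from earlier work. The chain rule which isolates one trial is standard [8], [9]. Retaining the other trials as shared randomness is the idea behind the outer bound of Wagner and Anantharam [15] for multiterminal source coding. Cutting at a random threshold is familiar from graph partitioning [16], and sorting small probabilities by their exponents from the theory of metastability [17]. The new steps are a lower bound on ambiguity which holds separately for each value of the shared randomness, and a random cut of a tree of posterior distributions which asymptotically attains it.

Section II formulates the problems and lists the results. Section III collects elementary estimates. Section IV reduces blocks to one trial, and section V proves the main theorem. Section VI finds the optimal tradeoff and its phase transitions for contaminated codes. Section VII discusses consequences for symmetry breaking and for the rate region.

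## II. Analytic Formulation

A trial is a random tuple $Z=(X_1,\dots,X_k)$, $k\ge2$, with distribution $p$ on $\mathcal Z=\mathcal X_1\times\dots\times\mathcal X_k$. The spaces $\mathcal X_j$ are disjoint, and each has at most $K$ elements. Elements of $\mathcal V=\bigcup_j\mathcal X_j$ are called *symbols*, and symbols of probability zero are discarded. In joint quantization $k=2$, $X_1$ is the stimulus, and $X_2$ is the response.

Let $\mathbf Z=(Z^1,\dots,Z^n)$ be a block of independent trials, and let $\mathbf X_j$ be its part in space $j$. A *quantization* assigns finite-valued classes $T_j$ by soft clusterings $q_j(T_j|\mathbf X_j)$, independently given $\mathbf Z$. For $j\in B\subseteq[k]=\{1,\dots,k\}$, define the *rates* and *ambiguities*

$$R_j=\frac1nI(T_j;\mathbf X_j),\qquad A_{j,B}=\frac1nI(T_B;\mathbf Z\mid T_j),$$

where $T_B=(T_l)_{l\in B}$. For hard clusterings, $A_{j,B}=H(T_B|T_j)/n$. The mean rate and the total ambiguity are

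$$R=\frac1k\sum_jR_j,\qquad A=\sum_jA_{j,[k]}.$$

For every $j$ we have $I(T_{[k]};\mathbf Z)=n(R_j+A_{j,[k]})$. Hence $|R_j-R|\le A$, and the normalized multi-information of the classes is

$$J:=\frac{\sum_jH(T_j)-H(T_{[k]})}{(k-1)n}=R-\frac{A}{k(k-1)}.\tag{1}$$

When $k=2$, $J=I(T_1;T_2)/n$. We consider the constrained problem

$$A^*(I_0):=\inf\{A: J\ge I_0\}\tag{2}$$

and the annealing problem

$$F(\beta):=\sup\,(\beta J-R).\tag{3}$$

Both range over all block lengths and all numbers of classes.

A *codebook* is a partition $\mathcal P$ of $\mathcal V$. It defines the hard quantization with $n=1$ in which $T_j$ is the cell containing $X_j$. A *mixed codebook* is a probability distribution on codebooks. Its rates and ambiguities, written $\hat R_j$ and $\hat A_{j,B}$, are the averages of those of its members. They are approached by time sharing, in which each codebook is applied to a fixed fraction of the trials.

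### A. Two Examples

In the *chain code* there are six equally likely stimuli, and the response normally equals the stimulus. With probability $\epsilon$, the pair is instead uniform on the ten pairs $(x,y)\in\{1,\dots,6\}^2$ with $|x-y|=1$.

In the *silent code* there are four equally likely stimuli. The response equals the stimulus, except that with probability $\epsilon$ it is a fifth symbol, silence.

Which stimuli should be merged in the chain code, and are the optimal classes nested as $\beta$ increases? Should silence have its own class? We return to these questions in section VII.

### B. Results in this contribution

1) For fixed $k$ and $K$, a quantization with $A\to0$ can be replaced by a mixed codebook at a cost of $o(1)$ in each rate and $o(A)$ in each ambiguity, uniformly in $p$ and $n$ (Theorem 5.2).

2) For $p=(1-\epsilon)p_0+\epsilon w$ with $p_0$ and $w$ fixed, a finite cut problem gives the leading terms of (2) and (3) as $\epsilon\to0$. Here $I_0$ is below the common information of $p_0$, and $\beta-1$ has order $\epsilon\log(1/\epsilon)$ (Theorem 6.2).

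3) In this limit, if the cut problem has a unique solution, then every nearly optimal quantization carries the same information as that solution, in every space (Theorem 6.3).

4) If every symbol already occurs under $p_0$, then in the same range of $\beta$ a single codebook attains (3) up to $o(\epsilon)$ (Theorem 6.4).

## III. Mathematical Preliminaries

### A. Notation

Logarithms are natural, and $r=|\mathcal Z|$. Sums weighted by $p(z)$ run over the support of $p$. For a distribution $\phi$ on $\mathcal Z$ and a symbol $v\in\mathcal X_j$, we write $\phi(v)$ for the probability that $z_j=v$. For $C\subseteq\mathcal V$ we write $p_j(C)=P(X_j\in C)$. The Hellinger metric is

$$d(\phi,\psi)=\|\sqrt\phi-\sqrt\psi\|_2\le\sqrt2 .$$

The triangle inequality in $\ell^2$ gives

$$\big|\sqrt{\phi(v)}-\sqrt{\psi(v)}\big|\le d(\phi,\psi).\tag{4}$$

For $C\subseteq\mathcal X_j$, the log-sum inequality gives

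$$\sum_{v\in C}p(v)\log\frac{\phi(v)}{p(v)}\le p_j(C)\log\frac1{p_j(C)},\tag{5}$$

with equality only if $\phi(v)=p(v)/p_j(C)$ for all $v\in C$.

A *weight* is a probability vector $\alpha$ on $[k]$ whose support $B$ has at least two elements. Its least positive entry is $\alpha_*$. A codebook *cuts $z$ on $B$* if the symbols $z_j$, $j\in B$, do not all lie in one cell.

### B. Two Estimates

*Lemma 3.1:* Let $C(v)$ be the cell of $v$ in a codebook. For $j\in B$,

$$H(T_B|T_j)\le\sum_{z\text{ cut on }B}p(z)\log\frac{e\,p_j(C(z_j))}{p(z)}.$$

*Proof:* The value of $T_B$ at $z$ has probability at least $p(z)$. Thus a cut tuple contributes at most $p(z)\log(p_j(C(z_j))/p(z))$. Fix a cell $C$, and let $u$ and $c$ be the probabilities of the uncut and the cut tuples with $z_j\in C$. The uncut ones contribute $u\log(1+c/u)\le c$. Sum over the cells. □

*Lemma 3.2:* Let $\alpha$ be a weight with support $B$, let $\phi_j$, $j\in B$, be distributions on $\mathcal Z$, and put $\gamma=\prod_{j\in B}\phi_j^{\alpha_j}$. Then

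$$1-\sum_z\gamma(z)\ge\alpha_*\max_{j,l\in B}d(\phi_j,\phi_l)^2.$$

*Proof:* Fix $j\ne l$. Lower the exponents of $\phi_j$ and $\phi_l$ by $\alpha_*$, and insert the factor $\sqrt{\phi_j\phi_l}$ with exponent $2\alpha_*$. This leaves $\gamma$ unchanged. The inequality of arithmetic and geometric means now gives

$$\gamma\le\sum_m\alpha_m\phi_m-\alpha_*(\sqrt{\phi_j}-\sqrt{\phi_l})^2.$$

Sum over $z$. □

## IV. Reduction to One Trial

We hold all trials but one fixed, and record the posterior distribution which each symbol would produce if it occurred in the remaining trial.

*Definition 4.1:* A *configuration* $\Phi$ assigns to each $j$ and each $v\in\mathcal X_j$ a distribution on $\mathcal Z$ of the form

$$\phi_v(z)=p(z)\,\ell_v(z_j),\qquad\text{with}\qquad\lambda_v:=\ell_v(v)=\frac{\phi_v(v)}{p(v)}>0.$$

It is *$M$-regular* if $\phi_v(u)\le M\lambda_v\,p(u)$ for all $u,v\in\mathcal V$. Its *rates* are

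$$\rho_j(\Phi)=\sum_{v\in\mathcal X_j}p(v)\log\lambda_v .$$

Its *cost*, for a weight $\alpha$ with support $B$, is

$$c_\alpha(\Phi)=\sum_zp(z)\log\left(1+\frac{\alpha_*\max_{j,l\in B}d(\phi_{z_j},\phi_{z_l})^2}{r\,p(z)\prod_{j\in B}\lambda_{z_j}^{\alpha_j}}\right).\tag{6}$$

Since $\lambda_v\le1/p(v)$, we always have $\rho_j\le\log K$. For an $M$-regular configuration, summing over $u$ in one space gives $\lambda_v\ge1/M$.

*Lemma 4.2:* Every quantization gives a random configuration $\Phi$, taking finitely many values, such that:

1) $R_j=E\rho_j(\Phi)$ for every $j$.
2) $\sum_{j\in B}\alpha_jA_{j,B}\ge Ec_\alpha(\Phi)$ for every weight $\alpha$ with support $B$.
3) For every $M$, $\Phi$ is $M$-regular with probability at least $1-|\mathcal V|^2/M$.

*Proof:* Write $T_j$ as a function of $\mathbf X_j$ and an independent private random variable $\Theta_j$. Choose $i$ uniformly from $\{1,\dots,n\}$, independently of everything else, and put

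$$Z=Z^i,\qquad W=\big(i,(Z^m)_{m\ne i},\Theta_1,\dots,\Theta_k\big),\qquad U_j=(i,Z^1,\dots,Z^{i-1},T_j).$$

Then $Z=(X_1,\dots,X_k)$ has law $p$ and is independent of $W$, and $U_j=u_j(X_j,W)$ for a function $u_j$. The chain rule gives $I(U_B;Z)=I(T_B;\mathbf Z)/n$. Therefore

$$R_j=I(U_j;Z),\qquad A_{j,B}=I(U_B;Z\mid U_j).$$

For $v\in\mathcal X_j$, let $\phi_v$ be the posterior $P(Z=\cdot\mid U_j=t)$ evaluated at $t=u_j(v,W)$. Since $Z\to X_j\to U_j$ is a Markov chain, $\Phi=(\phi_v)$ is almost surely a configuration. It depends only on $W$, and the posterior of $Z$ given $U_j$ is $\phi_{X_j}$. This proves part 1.

For part 2, let $\omega$ be the posterior of $Z$ given $U_B$, and let $\gamma=\prod_{j\in B}\phi_{X_j}^{\alpha_j}$. Let $\hat\omega$ be any nonnegative vector of total mass at most one which is a function of $U_B$. Nonnegativity of relative entropy gives

$$\sum_{j\in B}\alpha_jA_{j,B}=E\log\frac{\omega(Z)}{\gamma(Z)}\ge E\log\frac{\hat\omega(Z)}{\gamma(Z)}.\tag{7}$$

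By Lemma 3.2 we may take

$$\hat\omega=\gamma+\frac{\alpha_*}r\max_{j,l\in B}d(\phi_{X_j},\phi_{X_l})^2.$$

Now $\gamma(Z)=p(Z)\prod_{j\in B}\lambda_{X_j}^{\alpha_j}$, and $Z$ is independent of $\Phi$. So the right side of (7) is $Ec_\alpha(\Phi)$.

For part 3, fix $v\in\mathcal X_j$, and let $P(t|u)$ be the probability that $U_j=t$ given that the symbol $u$ occurs in $Z$. By Bayes' rule,

$$E\frac{\phi_v(u)}{\lambda_vp(u)}=\sum_{t:P(t|v)>0}P(t|v)\frac{P(t|u)}{P(t|v)}\le1.$$

Apply Markov's inequality to each pair $u,v$. □

## V. From Configurations to Codebooks

### A. Cutting the Tree of Posteriors

Symbols with similar posteriors should share a cell. By Lemma 3.1, however, the price of separating two symbols depends on the probabilities of their cells, and these may have very different orders of magnitude. We therefore arrange the posteriors in a tree, descend each branch at a speed proportional to this price, and stop at a random time.

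*Lemma 5.1:* Fix $k$, $K$, $M$, $\eta>0$ and a finite set $\mathcal W$ of weights. There is $a_1>0$ with the following property. Let $0<a\le a_1$, let $p$ be arbitrary, and let $\Phi$ be an $M$-regular configuration with $c_\alpha(\Phi)\le a$ for all $\alpha\in\mathcal W$. Then there is a mixed codebook such that:

1) $\sum_{j\in B}\alpha_j\hat A_{j,B}\le c_\alpha(\Phi)+\eta a$ for every $\alpha\in\mathcal W$ with support $B$.
2) $\hat R_j\ge\rho_j(\Phi)-\eta$ for every $j$.
3) If $u,v$ share a cell in one of its codebooks and $p(u),p(v)\ge\eta$, then $d(\phi_u,\phi_v)\le\eta$.

*Proof:* Suppose that there is a sequence of counterexamples $(p,\Phi,a)$ with $a\to0$. We construct one mixed codebook which satisfies the conclusions for all late members of a subsequence.

*Step 1: Exponents.* Put $\Lambda=\log(1/a)$. Pass to a subsequence on which the spaces and the support of $p$ are fixed, $p\to\bar p$, $\phi_v\to\bar\phi_v$, and the following limits exist in $[0,\infty]$:

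$$b(z)=\lim\frac{\log(1/p(z))}\Lambda,\qquad b(v)=\lim\frac{\log(1/p(v))}\Lambda,$$

$$s(v)=\lim\frac{\log\lambda_v}\Lambda,\qquad h(u,v)=\lim\frac{\log(1/d(\phi_u,\phi_v)^2)}\Lambda .$$

We have $0\le s(v)\le b(v)$ and $h(v,v)=\infty$. The triangle inequality gives

$$h(u,v)\ge\min\{h(u,u'),h(u',v)\}.\tag{8}$$

For a set of symbols, put $b(C)=\min_{v\in C}b(v)$. Let $\mathcal V_1=\{v:b(v)\le1\}$. For $v\in\mathcal V_1$ put $t(v)=b(v)-s(v)$, so that $\phi_v(v)=a^{t(v)+o(1)}$. For $u,v\in\mathcal V_1$ we claim that

$$h(u,v)>t(v)\quad\Longrightarrow\quad s(u)\ge s(v).\tag{9}$$

Indeed, the hypothesis and (4) give $\phi_u(v)=(1+o(1))\phi_v(v)=(1+o(1))\lambda_vp(v)$. Regularity then gives $\lambda_v\le(1+o(1))M\lambda_u$.

*Step 2: The tree.* For $v\in\mathcal V_1$ and a depth $\tau\ge0$, let

$$Q_v(\tau)=\{u\in\mathcal V_1:h(u,v)>\tau\},\qquad m_v(\tau)=1-b(Q_v(\tau)).$$

By (8), the sets $Q_v(\tau)$ partition $\mathcal V_1$ for each $\tau$. The function $m_v$ is a nonnegative, nonincreasing, right-continuous step function. Let $\tau_v(\xi)$, $0\le\xi\le1$, be the continuous piecewise linear function whose right derivative satisfies

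$$\tau_v'(\xi)=m_v(\tau_v(\xi)),\qquad\tau_v(0)=0.$$

It remains constant once its speed is zero. The key estimate is

$$\tau_v(1)\le1-s(v).\tag{10}$$

To prove it, consider the set of $u\in\mathcal V_1$ with $h(u,v)>t(u)$ and $s(u)\ge s(v)$. This set contains $v$. Choose a member $u$ with the least value of $b(u)$. Then $Q_v(t(u))=Q_u(t(u))$, and by (9) every $u'$ in this set has $s(u')\ge s(u)$. If also $b(u')<b(u)$, then $t(u')<t(u)<h(u',v)$, which contradicts the choice of $u$.

Hence $m_v(t(u))=1-b(u)$. Beyond depth $t(u)$ the speed is at most this number, so

$$\tau_v(1)\le t(u)+1-b(u)=1-s(u)\le1-s(v).$$

*Step 3: The codebook.* The functions $m_u$ and $m_v$ agree below depth $h(u,v)$. Thus $\tau_u$ and $\tau_v$ agree until they reach that depth. It follows that, for each $\xi$, the sets $Q_v(\tau_v(\xi))$ partition $\mathcal V_1$.

Merge those sets which have $b=1$, together with $\mathcal V\setminus\mathcal V_1$, into one cell $C_*$. Call the resulting codebook $\mathcal P_\xi$, and choose $\xi$ uniformly in $[0,1)$. This mixed codebook does not vary along the sequence. The cell $C(v)$ of a symbol $v\in\mathcal V_1$ satisfies

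$$1-b(C(v))=\tau_v'(\xi),\tag{11}$$

and this number is positive unless $C(v)=C_*$.

*Step 4: Ambiguities.* Fix $\alpha\in\mathcal W$ with support $B$. By Lemma 3.1, $\sum_{j\in B}\alpha_j\hat A_{j,B}$ is at most the sum over $z$ of

$$p(z)\,E\Big[\mathbf 1\{z\text{ cut on }B\}\sum_{j\in B}\alpha_j\log\frac{e\,p_j(C(z_j))}{p(z)}\Big].\tag{12}$$

We show that (12) exceeds the nonnegative term of (6) for the same $z$ by at most $o(a)$. If $b(z)>1$, then (12) is at most $p(z)\log(e/p(z))=o(a)$. If $z$ is cut with probability zero, then (12) vanishes.

Suppose that $b(z)\le1$ and that $z$ is cut with positive probability. All its symbols lie in $\mathcal V_1$. Put

$$h=\min_{j,l\in B}h(z_j,z_l),\qquad g=1-h-\sum_{j\in B}\alpha_js(z_j).$$

The functions $\tau_{z_j}$, $j\in B$, agree until they reach $h$, and $z$ is uncut before then. So they reach $h$ at a common time $\xi_0<1$. By (11) and (10),

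$$E\Big[\mathbf 1\{z\text{ cut on }B\}\sum_{j\in B}\alpha_j\big(1-b(C(z_j))\big)\Big]\le\sum_{j\in B}\alpha_j\int_{\xi_0}^1\tau_{z_j}'(\xi)\,d\xi\le g.\tag{13}$$

A tuple cut on $B$ has a symbol $z_j$, $j\in B$, outside $C_*$. The left side of (13) is therefore positive, and $g>0$.

The term of (6) for $z$ is $p(z)\log(1+x)$, where $p(z)x=a^{1-g+o(1)}$. This term is at most $a$, and $\log(1+x)\ge\frac12\min\{1,x\}$. Since $g>0$, we must eventually have $p(z)\le2a$. Thus $b(z)=1$, and the term equals

$$p(z)\Lambda\,(g+o(1)).$$

In particular $p(z)\Lambda=O(a)$. Because $b(z)=1$, the logarithm in (12) is at most $\Lambda(1-b(C(z_j))+o(1))$, uniformly over the finitely many possible cells. By (13), (12) is at most $p(z)\Lambda(g+o(1))$. The excess is $o(p(z)\Lambda)=o(a)$, which proves part 1.

*Step 5: Rates.* A symbol with $\bar p(v)>0$ has $b(v)=0$, so its cell is not $C_*$. Two such symbols in one cell have $h(u,v)>0$, and hence $\bar\phi_u=\bar\phi_v$. This proves part 3.

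A symbol with $\bar p(v)=0$ contributes at most $p(v)\log(1/p(v))=o(1)$ to $\rho_j$. Apply (5), for $\bar p$, to the remaining symbols of $\mathcal X_j$ in each cell. For every $\xi$ this gives

$$\limsup\rho_j(\Phi)\le\sum_{C\in\mathcal P_\xi}\bar p_j(C)\log\frac1{\bar p_j(C)}.$$

The right side is the limit of the $j$th rate of $\mathcal P_\xi$. This proves part 2 and gives the contradiction. □

### B. The Main Theorem

*Theorem 5.2:* For all $k$, $K$ and $\delta>0$ there is $a_0>0$ with the following property. Let $p$ be any distribution on $k$ spaces of size at most $K$. For every quantization, of any block length, with $A\le a_0$, there is a mixed codebook such that

$$\hat R_j\ge R_j-\delta,\qquad\hat A_{j,B}\le A_{j,B}+\delta A\qquad\text{for all }j\in B\subseteq[k].$$

*Proof:* Ambiguities with $|B|=1$ vanish. Choose $0<\eta<1/2$ with $\eta(4+\log K)\le\delta$. For $j\in B$ and $|B|\ge2$, let $\alpha^{j,B}$ be the weight which puts mass $1-\eta$ on $j$ and spreads the remaining mass uniformly over $B$. Let $\mathcal W$ be the set of these weights, and put $M=(k^2K^2+|\mathcal W|)/\eta$. Take $a_1$ from Lemma 5.1 with tolerance $\eta/M$, and set $a_0=a_1/M$.

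Assume first that $A>0$. By Lemma 4.2,

$$Ec_{\alpha^{j,B}}(\Phi)\le(1-\eta)A_{j,B}+\eta A\le A.$$

By Markov's inequality and part 3 of that lemma, with probability at least $1-\eta$ the configuration is $M$-regular and all its costs are at most $MA$. On this event use the mixed codebook of Lemma 5.1, with $a=MA$. Otherwise use the codebook with one cell, whose rates and ambiguities are zero.

Since $\rho_j\le\log K$, averaging over $\Phi$ gives $\hat R_j\ge R_j-\eta-\eta\log K$. Since costs are nonnegative, it also gives

$$(1-\eta)\hat A_{j,B}\le Ec_{\alpha^{j,B}}(\Phi)+\eta A\le(1-\eta)A_{j,B}+2\eta A.$$

These are the required bounds. If $A=0$, run the argument with an arbitrarily small positive number in place of $A$, and use compactness of the set of mixed codebooks. □

For fixed $p$ and $A\to0$, the mixed codebook concentrates on codebooks with zero ambiguity, and we recover the theorem of Gács and Körner. The strength of Theorem 5.2 is its uniformity in $p$. It applies to codes which approach a deterministic one in any manner, including codes with rare symbols whose probabilities have many different orders.

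## VI. Phase Transitions

Fix distributions $p_0$ and $w$ on $\mathcal Z$, and let

$$p=(1-\epsilon)p_0+\epsilon w,\qquad L=\log(1/\epsilon),\qquad\epsilon\to0.$$

Constants in this section may depend on $p_0$ and $w$, but not on the block length.

A symbol is *stray* if $p_0(v)=0$. Join two other symbols if they occur in a common tuple in the support of $p_0$. The connected components are the *modes*. Let $\pi$ be the distribution of the mode under $p_0$. Its entropy $H(\pi)$ is the common information of $p_0$.

Let $\Pi$ be a partition of the modes into *groups*, and let $H(\Pi)$ be the entropy of the group. A *labeling* $\sigma$ for $\Pi$ sends each symbol of a mode to its group. It sends each stray symbol either to a group or to an extra label $*$. Define

$$\kappa(\sigma)=\sum_{z:\ \sigma\text{ is not constant on }z}w(z)\,\#\{j:\sigma(z_j)\ne*\},\qquad\kappa(\Pi)=\min_\sigma\kappa(\sigma).\tag{14}$$

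### A. The Optimal Tradeoff

*Lemma 6.1:* For each codebook, one of the following holds as $\epsilon\to0$.

1) Its ambiguity $A$ has a positive limit.
2) In every space it divides the symbols which are not stray according to one grouping $\Pi$, and for some labeling $\sigma$ for $\Pi$,

$$R_j=H(\Pi)+o(1),\qquad A=\epsilon L\,\kappa(\sigma)+O(\epsilon).$$

The codebook formed by the level sets of a labeling $\sigma$ satisfies case 2 with that $\sigma$.

*Proof:* Outside case 1, each $T_j$ determines $T_{[k]}$ under $p_0$. Hence $T_{[k]}$ is constant on each mode, and two modes which share a class in one space share their classes in all spaces. This defines $\Pi$. Rename the classes within each space so that a group $G$ has class $G$ in all of them. Let $\sigma$ send all remaining classes to $*$.

The remaining classes have probability $O(\epsilon)$, and contribute $O(\epsilon)$ to $H(T_{[k]}|T_j)$. The event that $T_j=G$ but $T_{[k]}\ne(G,\dots,G)$ has probability $\epsilon w'$, where $w'$ is its probability under $w$. So the class $G$ contributes $\epsilon Lw'+O(\epsilon)$. Summing over $G$ and $j$ gives (14). □

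Put

$$\mathcal C(I_0)=\min\{E\kappa(\Pi):EH(\Pi)\ge I_0\},\qquad f(\theta)=\max_\Pi\big(\theta H(\Pi)-\kappa(\Pi)\big),$$

where the minimum is over distributions on groupings. Both functions are continuous, convex and piecewise linear. We measure the annealing parameter on the scale

$$\beta=1+\frac{\theta\epsilon L}{k(k-1)},\qquad\theta>0.\tag{15}$$

By (1),

$$k(k-1)(\beta J-R)=\theta\epsilon LR-\beta A.\tag{16}$$

*Theorem 6.2:* For fixed $0\le I_0<H(\pi)$, and for fixed $\theta>0$ in (15),

$$\lim_{\epsilon\to0}\frac{A^*(I_0)}{\epsilon L}=\mathcal C(I_0),\qquad\lim_{\epsilon\to0}\frac{k(k-1)F(\beta)}{\epsilon L}=f(\theta).$$

*Proof:* By Lemma 6.1, time sharing among optimal labelings approaches the stated values. For the first one, use information slightly above $I_0$ and the continuity of $\mathcal C$.

For the converse we may assume $A=O(\epsilon L)$. In (2) this follows from the construction just given. In (3) it follows from (16), since $R\le\log K$ and $F\ge0$. Theorem 5.2, with $\delta\to0$ sufficiently slowly, gives a mixed codebook with $\hat R\ge R-o(1)$ and $\hat A\le A+o(\epsilon L)$. It puts probability $O(\epsilon L)$ on codebooks in case 1 of Lemma 6.1. Replacing these by the codebook with one cell, we obtain a random grouping with

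$$EH(\Pi)\ge R-o(1),\qquad E\kappa(\Pi)\le\frac A{\epsilon L}+o(1).\tag{17}$$

Both conclusions follow from (16), (17) and $R\ge J$. □

### B. The Optimal Classes

The function $f$ has finitely many corners. These are the phase transitions of the limiting problem, and the information $f'(\theta)$ jumps at each of them. The next theorem identifies the solutions between transitions.

*Theorem 6.3:* Fix $\theta>0$, and suppose that a unique grouping $\Pi^*$ attains $f(\theta)$. For each $\epsilon$, take a quantization of any block length $n$ with $\beta J-R\ge F(\beta)-o(\epsilon L)$. Let $\boldsymbol\Gamma_j$ be the sequence of groups in $\Pi^*$ of the symbols of $\mathbf X_j$, with stray symbols recorded as $*$. Then for every $j$,

$$\frac1nH(\boldsymbol\Gamma_j\mid T_j)\to0,\qquad\frac1nI(T_j;\mathbf X_j\mid\boldsymbol\Gamma_j)\to0.$$

*Proof:* As above, $A=O(\epsilon L)$. Near optimality and (17) give $E(\theta H(\Pi)-\kappa(\Pi))\to f(\theta)$. Hence $\Pi=\Pi^*$ with probability tending to one. The first inequality in (17) then gives $R\le H(\Pi^*)+o(1)$. The second, with near optimality, gives the reverse bound. Thus every $R_j$ tends to $H(\Pi^*)$.

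Fix $j$, and drop it from the notation. In the construction of Theorem 5.2, part 3 of Lemma 5.1 now shows that $d(\phi_u,\phi_v)\to0$ in probability for symbols $u,v$ of this space which lie in one group of $\Pi^*$.

Let $X,U$ be as in Lemma 4.2, let $\Gamma$ be the group of $X$, and let $\psi$ be the posterior of $X$ given $U$. Consider any subsequential limit $(\bar X,\bar\psi)$ in distribution, and let $\bar\Gamma$ be the group of $\bar X$. For continuous $\chi$, the identity

$$E[\mathbf 1\{X=x\}\chi(\psi)]=E[\psi(x)\chi(\psi)]$$

passes to the limit. So $\bar\psi$ is the posterior of $\bar X$ given $\bar\psi$. The law of $\bar\psi$ given $\bar X=v$ depends only on the group of $v$, so $I(\bar X;\bar\psi|\bar\Gamma)=0$. Since $H(X|\Gamma,U)$ is the expectation of a continuous function of $\psi$, we conclude that

$$I(X;U|\Gamma)=\frac1n\sum_iI(X^i;T\mid\Gamma^i,X^1,\dots,X^{i-1})\to0.\tag{18}$$

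This argument applies to any ordering of the trials, and in particular to the ordering which maximizes (18). So (18) is bounded by some positive $\zeta\to0$ for all orderings at once.

Let $\iota_m$ be the average of $I(X^i;T|\Gamma^i,X^S)$ over sets $S$ of $m$ trials and indices $i\notin S$. Independence of the trials makes $\iota_m$ nondecreasing. Averaging over orderings gives $\sum_{m=0}^{n-1}\iota_m\le\zeta n$. For $m=n-\lfloor\sqrt\zeta\,n\rfloor$, it follows that

$$\iota_{m-1}\le\frac{\zeta n}{n-m+1}\le\sqrt\zeta .$$

The chain rule and independence also give

$$I(X^S;T|\Gamma^S)\le\sum_{i\in S}I(X^i;T\mid\Gamma^i,X^{S\setminus\{i\}}).$$

For some $S$ of size $m$, the right side is at most $n\sqrt\zeta$. Therefore

$$I(\mathbf X;T|\boldsymbol\Gamma)\le I(X^S;T)+(n-m)\log K-I(\Gamma^S;T)\le n\sqrt\zeta\,(1+\log K).$$

Finally, $H(\boldsymbol\Gamma|T)=nH(\Gamma)-nR_j+I(\mathbf X;T|\boldsymbol\Gamma)$, and this divided by $n$ tends to zero. □

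### C. The Second Term

Since $L$ grows slowly, the term of order $\epsilon$ is also of interest. Assume that there are no stray symbols, so that each grouping is a codebook. For a tuple of groups $\mathbf G=(G_1,\dots,G_k)$, let $w(\mathbf G)$ be the $w$-probability that $z_j\in G_j$ for all $j$. Expanding the conditional entropies gives the ambiguity of $\Pi$:

$$A_\epsilon(\Pi)=\epsilon\sum_{\mathbf G\text{ not constant}}w(\mathbf G)\sum_{j=1}^k\left(\log\frac{\pi(G_j)}{\epsilon\,w(\mathbf G)}+1\right)+O(\epsilon^2).\tag{19}$$

Its rates are $H(\Pi)+O(\epsilon)$.

*Theorem 6.4:* If there are no stray symbols, then, uniformly for $\theta$ in compact subsets of $(0,\infty)$,

$$k(k-1)F(\beta)=\max_\Pi\big(\theta\epsilon LH(\Pi)-A_\epsilon(\Pi)\big)+o(\epsilon).$$

*Proof:* Call the maximum $F_\epsilon$. It is nonnegative. The lower bound on $F(\beta)$ follows from (16). For the upper bound we make a better choice of $\hat\omega$ in (7), with $\alpha_j=1/k$.

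Let $\mathcal N$ be the set of tuples which meet more than one mode, and put $D=1-\sum_z\gamma(z)$. If $D\le\epsilon^{1/2}$, take $\hat\omega=(1+D)\gamma$. Otherwise take

$$\hat\omega(z)=\begin{cases}(1+\epsilon^{1/4}D)\,\gamma(z),&z\notin\mathcal N,\\ \big(1+(1-\epsilon^{1/4})D/\gamma(\mathcal N)\big)\,\gamma(z),&z\in\mathcal N,\end{cases}$$

where the second line is read as zero if $\gamma(\mathcal N)=0$. In both cases the total mass is at most one.

Let $\gamma_z,D_z,\hat\omega_z$ be these objects formed from $\phi_{z_1},\dots,\phi_{z_k}$. Then (7) gives $A\ge Ec(\Phi)$, where

$$c(\Phi)=k\sum_zp(z)\log\frac{\hat\omega_z(z)}{\gamma_z(z)}$$

is a sum of nonnegative terms. Put $\rho=\frac1k\sum_j\rho_j$. By (16), it suffices to prove, uniformly over configurations, that

$$\theta\epsilon L\rho(\Phi)-c(\Phi)\le F_\epsilon+o(\epsilon).\tag{20}$$

Consider any sequence with $\epsilon\to0$, with $\theta$ tending to a positive limit, and with the left side of (20) at least $F_\epsilon$. We verify (20) on a subsequence. We have $c=O(\epsilon L)$ and $\rho\ge0$. All symbol probabilities are bounded away from zero. Hence the $\ell_v$ are bounded, and $\rho\ge0$ keeps the $\lambda_v$ bounded away from zero.

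For $z$ in the support of $p_0$, the case $D_z>\epsilon^{1/2}$ would contribute at least a constant times $\epsilon^{3/4}$ to $c$. So the first case applies, and $D_z=O(\epsilon L)$. By Lemma 3.2, $d(\phi_u,\phi_v)=o(1/L)$ within each mode. Pass to a subsequence on which each $\phi_v$ converges, and each $L\,d(\phi_u,\phi_v)$ converges in $[0,\infty]$. Let $\Pi$ put two modes in one group when this last limit is zero.

Replace each $\phi_v$ by the posterior of a fixed symbol of its group. By (4), this changes $\log\phi_v(v)$ by $o(1/L)$. Then (5) gives

$$\rho_j\le H(\Pi)+o(1/L).\tag{21}$$

If $\Pi$ cuts $z$ on $[k]$, then $D_z$ is at least a constant times $L^{-2}$, and $\gamma_z(\mathcal N)=O(\epsilon)$. Its term in $c$ is thus at least $k\epsilon w(z)(L-O(\log L))$. Hence $c\ge A_\epsilon(\Pi)-o(\epsilon L)$, and comparison with $F_\epsilon$ forces $\rho\ge H(\Pi)-o(1)$. Equality therefore holds in the limit in every application of (5). For $v,x\in\mathcal X_j$ with $v$ in the group $G$, this means that

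$$\ell_v(x)\to\mathbf 1\{x\in G\}/\pi(G).\tag{22}$$

We can now estimate $c$ more accurately. For a cut tuple $z$ with $w(z)>0$ and groups $\mathbf G$, (22) gives

$$D_z\to1,\qquad\frac{\gamma_z(\mathcal N)}\epsilon\to\frac{w(\mathbf G)}{\prod_j\pi(G_j)^{1/k}}.$$

So the cut tuples supply the logarithmic terms of (19), up to $o(\epsilon)$.

Next let $z$ lie in the support of $p_0$, in the group $G$. Write

$$D_z=\sum_{z'}\Big(\frac1k\sum_j\phi_{z_j}(z')-\gamma_z(z')\Big).$$

Each summand is nonnegative. Keeping only the cut tuples $z'$ and using (22), we get

$$D_z\ge\frac\epsilon{k\pi(G)}\sum_{z'\text{ cut}}w(z')\,\#\{j:z_j'\in G\}-o(\epsilon).$$

The terms $kp(z)\log(1+D_z)$ for these $z$, over all groups, therefore sum to at least $k\epsilon\sum_{z'\text{ cut}}w(z')-o(\epsilon)$. This is the rest of (19). Thus $c\ge A_\epsilon(\Pi)-o(\epsilon)$, which together with (21) proves (20). □

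## VII. Consequences

### A. Which Space Is Refined First

Theorem 6.3 answers the question of [1] for global optima of weakly contaminated codes, on the scale (15) where the modes are resolved. In a phase with a unique optimal grouping, no space leads another: all of them resolve that grouping and, asymptotically, nothing else. Between two such phases, all spaces change together and the information jumps. The reason is a difference of scales. A distinction between modes made in only one space costs ambiguity of order one, whereas the same distinction made in all spaces costs $O(\epsilon L)$.

The successive groupings need not be nested. In the chain code, a grouping which separates $c$ neighboring pairs has $\kappa=2c/5$ and at most $c+1$ groups. The largest entropies for $c=0,\dots,5$ are

$$0,\quad\log2,\quad\log3,\quad\log3+\tfrac13\log2,\quad\log3+\tfrac23\log2,\quad\log6.$$

The phases are therefore

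$$123456\ \to\ 123|456\ \to\ 12|34|56\ \to\ 1|2|3|4|5|6,$$

with transitions at $\theta=2/(5\log2)$, $2/(5\log\frac32)$ and $6/(5\log2)$. The second transition reunites stimuli 3 and 4. A procedure which only splits existing classes cannot follow these optima.

Stray symbols can give one space an additional class of vanishing probability. Let $k=2$, and suppose that no pair in the support of $w$ has two stray symbols. By (14), a stray response $y$ costs $w(y)$ with the label $*$. In the group $G$ it costs $2(w(y)-w(G,y))$, where $w(G,y)$ is the $w$-probability of $y$ together with a stimulus in $G$. It is thus optimal to join a group which accounts for more than half of the occurrences of $y$, and otherwise to use the extra class.

For the silent code this gives $\kappa(\Pi)=\min\{1,\,2(1-\max_G\pi(G))\}$. There is one transition, at $\theta=1/\log4$. It leads from the trivial codebook to one with four stimulus classes and five response classes.

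### B. The Rate Region

Let $k=2$, and write $(X,Y)$ for a trial. In [9] it is proved that three closed regions coincide:

- the triples $(\mu,R_1,R_2)$ of information per trial and rates achievable by block encoders with at most $e^{nR_j}$ classes;
- the triples achievable by soft quantizations of arbitrary block length;
- the triples of error exponent and rates achievable in testing against independence.

By (1) and time sharing with the trivial codebook, the least sum rate for $\mu=I_0$ is $2I_0+A^*(I_0)$. For $I_0<H(\pi)$, Theorem 6.2 evaluates it as

$$2I_0+\big(\mathcal C(I_0)+o(1)\big)\,\epsilon\log(1/\epsilon).$$

In particular, the inner bound of [7], with time sharing, gives the correct sum rate to this order.

The outer bound of [8], [9] does not always do so. It admits the triples with

$$R_1\ge I(U;X),\qquad R_2\ge I(V;Y),\qquad\mu\le I(U;X)+I(V;Y)-I(U,V;X,Y),$$

where $U\to X\to Y$ and $X\to Y\to V$ are Markov chains.

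Take $p_0$ uniform on the diagonal of $\mathbb Z_5^2$, and $w$ uniform on the ten pairs $(x,x\pm1)$. Let $U$ be one of the two edges of the pentagon at $X$, chosen uniformly. Put $V=U$ if $Y\in U$. Otherwise let $V$ be the edge at $Y$ which does not contain $X$. Both Markov conditions hold. The construction is modeled on nonlocal correlations for the odd cycle [18].

Here $I(U;X)=I(V;Y)=\log\frac52$ and $P(U\ne V)=\epsilon/2$. So the outer bound permits $R_1+R_2-2\mu\le(1+o(1))\epsilon L$, with $\mu\to\log\frac52$. On the other hand, a nontrivial grouping cuts $c\in\{2,3,4,5\}$ edges, has at most $c$ groups, and has $\kappa=2c/5$. The least ratio $\kappa/H$ occurs for groups of sizes $2,2,1$. Thus the true coefficient is

$$\mathcal C(\log\tfrac52)=\frac{\frac65\log\frac52}{\log5-\frac45\log2}>1.04.$$

Finally, consider the binary symmetric code with crossover probability $\epsilon$, and let $h_2$ be the binary entropy function. Apply Theorem 6.4 with $\theta\epsilon L\log2=2h_2(\epsilon)$, so that $F_\epsilon=0$. Every quantization then satisfies

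$$J\le R\left(1-\frac{h_2(\epsilon)}{\log2}\right)+o(\epsilon),$$

uniformly in the rate and the block length. The first term on the right is attained by keeping a fraction of the trials. Hence the strict gain over this scheme found in [14], and the gain of every other scheme at the same mean rate, is $o(\epsilon)$.

## VIII. Conclusions

For independent trials on bounded alphabets, a nearly deterministic description of long blocks can be matched, asymptotically, by time sharing among hard descriptions of single trials. This supports the search for a deterministic skeleton of a neural code at the level of individual stimuli and responses. For weakly contaminated codes, an optimization over arbitrarily long blocks becomes a finite comparison between the entropy of a grouping and the noise which crosses its boundaries.

### Future work

The threshold $a_0$ in Theorem 5.2 comes from a compactness argument, and we have no explicit estimate for it. We have not determined the exact optimum at a fixed noise level, the second term when stray symbols are present, or the later transitions which divide a mode. Our results also concern global optima only. How these are connected by branches of stationary points, in the sense of [1], remains open for more than one space.

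## References

[1] A. E. Parker, A. G. Dimitrov, and T. Gedeon, "Symmetry breaking in soft clustering decoding of neural codes," *IEEE Trans. Inf. Theory*, vol. 56, no. 2, pp. 901–927, 2010.

[2] A. G. Dimitrov and J. P. Miller, "Neural coding and decoding: communication channels and quantization," *Network: Computation in Neural Systems*, vol. 12, no. 4, pp. 441–472, 2001.

[3] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," in *Proc. 37th Allerton Conference*, 1999.

[4] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, no. 4, pp. 533–542, 1986.

[5] I. S. Dhillon, S. Mallela, and D. S. Modha, "Information-theoretic co-clustering," in *Proc. ACM SIGKDD*, 2003.

[6] N. Slonim, N. Friedman, and N. Tishby, "Multivariate information bottleneck," *Neural Computation*, vol. 18, pp. 1739–1789, 2006.

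[7] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 33, no. 6, pp. 759–772, 1987.

[8] M. B. Westover and J. A. O'Sullivan, "Achievable rates for pattern recognition," *IEEE Trans. Inf. Theory*, vol. 54, no. 1, pp. 299–320, 2008.

[9] G. Pichler, P. Piantanida, and G. Matz, "Distributed information-theoretic clustering," *Information and Inference*, vol. 11, no. 1, 2022. arXiv:1602.04605.

[10] P. Gács and J. Körner, "Common information is far less than mutual information," *Problems of Control and Information Theory*, vol. 2, pp. 149–162, 1973.

[11] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, no. 1, pp. 100–113, 1975.

[12] S. Salamatian, A. Cohen, and M. Médard, "Approximate Gács–Körner common information," in *Proc. IEEE ISIT*, 2020.

[13] M. Dikshtein, O. Ordentlich, and S. Shamai, "The double-sided information bottleneck function," *Entropy*, vol. 24, no. 9, art. 1321, 2022.

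[14] A. Girish, R. D. H. Cung, and E. Telatar, "On the suboptimality of linear codes for binary distributed hypothesis testing," arXiv:2601.10526, 2026.

[15] A. B. Wagner and V. Anantharam, "An improved outer bound for multiterminal source coding," *IEEE Trans. Inf. Theory*, vol. 54, no. 5, pp. 1919–1937, 2008.

[16] G. Călinescu, H. Karloff, and Y. Rabani, "An improved approximation algorithm for multiway cut," *J. Comput. Syst. Sci.*, vol. 60, no. 3, pp. 564–574, 2000.

[17] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. New York: Springer, 1984.

[18] R. Cleve, P. Høyer, B. Toner, and J. Watrous, "Consequences and limits of nonlocal strategies," in *Proc. IEEE Conference on Computational Complexity*, 2004.
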